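\documentclass[prr,reprint,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Potential-game approach to the trade-off of partial entropy productions\\ in a near-equilibrium four-state system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When two subsystems each minimize their own entropy production plus a penalty for missing a common target, their dissipations obey a trade-off found by Fujimoto and Ito. We give a short proof of this result in its original setting: a four-state bipartite Markov jump process in linear irreversible thermodynamics, with fixed Onsager coefficients and with the probability flows as strategies. The Nash equilibrium minimizes a single quadratic potential. Since a uniform flow around the cycle does not change the penalty, the equilibrium satisfies a weighted Kirchhoff loop law. This one linear equation and a completion of the square give both partial entropy productions, with no determinant and no asymptotic expansion. The formulas, originally stated for infinite penalty weights, hold exactly for all positive weights when they are evaluated at the final state that is actually reached.
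\end{abstract}
\maketitle

\section{Introduction}
Changing the state of a stochastic system in a finite time has a thermodynamic cost, measured by the entropy production~\cite{schnakenberg,seifert}. If the system has two parts, this cost splits into two partial entropy productions~\cite{horowitz,hartich}. A protocol that is cheap for one part may be expensive for the other.

For the total cost, the optimal protocols are described by optimal transport~\cite{aurell,nakazato}. On a discrete network they are found by adjusting the flows around cycles, which leave the distribution unchanged~\cite{remlein,yoshimura}. For the partial costs, Kamijima and co-workers studied the Pareto front in jump processes~\cite{kamijima1} and in Langevin systems~\cite{kamijima2}, where they obtain it by minimizing weighted sums.

Fujimoto and Ito~\cite{fujimoto} posed the conflict as a game between two binary subsystems near equilibrium. They computed the partial entropy productions at the Nash equilibrium~\cite{nash} for large penalty weights, and showed that the ratio of the weights decides how a shared cost is divided. Their derivation, the only one we know, occupies Appendices A--C of Ref.~\cite{fujimoto}. It solves a $4\times4$ system by Cramer's rule, expands five determinants in the inverse weights, and substitutes the resulting flows into each entropy production.

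In this study, we prove the same result for the same model without solving that system. We need only the sum of its four equations with suitable weights, and the penalty cancels from this sum. The tools are classical. The game is a weighted potential game in the sense of Monderer and Shapley~\cite{monderer}; see Ref.~\cite{gilles} for games with an individually weighted common term and Ref.~\cite{gentil} for a quadratic control game. Variation along a cycle is the argument behind Thomson's principle for electric networks~\cite{doyle}, and the large-weight limit is the usual penalty argument~\cite{courant}. The flow modes used below are those of Ref.~\cite{fujimoto}. Our contribution is the short route to the result, together with its exact form at finite weights. The proof is contained in Secs.~\ref{sec:nash} and~\ref{sec:min} and relies on no cited result.

\section{Setup}
\subsection{Bipartite model in linear irreversible thermodynamics}
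The subsystems $X$ and $Y$ are binary and never jump at the same time. The states $(0,0)$, $(1,0)$, $(1,1)$, $(0,1)$ therefore form a cycle, and we label them $1,2,3,4$, with indices read modulo $4$. Let $J_i^{(t)}$ be the net probability flow from $i$ to $i+1$. The master equation is
\begin{align}
 \frac{d}{dt}p_i^{(t)}=J_{i-1}^{(t)}-J_i^{(t)} .
\end{align}
Edges $1$ and $3$ belong to $X$, and edges $2$ and $4$ belong to $Y$.

Near equilibrium, the thermodynamic force on edge $i$ is $\alpha_iJ_i^{(t)}$, where $\alpha_i>0$ is the fixed reciprocal Onsager coefficient~\cite{schnakenberg}. As in Ref.~\cite{fujimoto}, we keep this order only. For a process of duration $\tau=t_1-t_0>0$, the partial entropy productions are then
\begin{align}
 \Sigma_X&=\sum_{i=1,3}\alpha_i\int_{t_0}^{t_1}dt\,(J_i^{(t)})^2,\\
 \Sigma_Y&=\sum_{i=2,4}\alpha_i\int_{t_0}^{t_1}dt\,(J_i^{(t)})^2,
\end{align}
and $\Sigma_{\rm tot}:=\Sigma_X+\Sigma_Y$. We write $\alpha_X:=\alpha_1+\alpha_3$, $\alpha_Y:=\alpha_2+\alpha_4$, and $\gamma:=\alpha_X/\alpha_Y$.

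\subsection{Game-theoretical formulation}
The process starts from $\bm p^{\rm i}$ and aims at a target $\bm p^{\rm f}$ with positive entries. We distinguish the requested change $\delta\bm p:=\bm p^{\rm f}-\bm p^{\rm i}$ from the realized change $\bm q:=\bm p^{(t_1)}-\bm p^{\rm i}$. Their mismatch is penalized by
\begin{align}
 D:=\frac12\sum_i\frac{(q_i-\delta p_i)^2}{p_i^{\rm f}} .
\end{align}
Player $\mathcal X$ chooses the real flows on edges $1,3$, and player $\mathcal Y$ chooses those on edges $2,4$. Their costs are
\begin{align}
 C_X:=\Sigma_X+\lambda_XD,\qquad C_Y:=\Sigma_Y+\lambda_YD,
\end{align}
with weights $\lambda_X,\lambda_Y>0$ and ratio $r:=\lambda_X/\lambda_Y$. At a Nash equilibrium, each player's flows minimize that player's cost for the given flows of the other. This is the definition used in Eqs.~(32) and (33) of Ref.~\cite{fujimoto}. Holding the other player's transition rates fixed would be a different condition, about which we make no claim. The Appendix shows how the flows are realized by rates.

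Replacing a nonconstant flow by its time average preserves $\bm q$ and, by the Cauchy--Schwarz inequality, strictly lowers its entropy production. Both best responses and minima can thus be sought among constant flows $\bm J\in\mathbb R^4$, for which
\begin{align}
 q_i&=\tau(J_{i-1}-J_i),\label{eq:q}\\
 \Sigma_X&=\tau(\alpha_1J_1^2+\alpha_3J_3^2),\quad
 \Sigma_Y=\tau(\alpha_2J_2^2+\alpha_4J_4^2).\label{eq:sigma}
\end{align}
Any $\bm q$ with zero sum is realized, for instance by $\tau J_i=-(q_1+\dots+q_i)$ for $1\le i\le4$. The \emph{rotation} $J_i\mapsto J_i+s$, with the same $s$ on all four edges, leaves $\bm q$ unchanged.

\section{Overview of main result}
For a change $\bm q$ with zero sum, define the two marginal flows and the interaction flow by
\begin{align}
 \cJ_X&:=\frac{q_2+q_3}{\tau},\qquad \cJ_Y:=\frac{q_3+q_4}{\tau},\\
 \cJ_{XY}&:=\frac{1}{\tau\alpha_X\alpha_Y}\sum_{i=1}^4(-1)^i\alpha_{i-1}\alpha_i\,q_i .
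\end{align}
Their associated costs are
\begin{align}
 \Sigma_X^{\min}&:=\frac{\tau\cJ_X^2}{\alpha_1^{-1}+\alpha_3^{-1}},\qquad
 \Sigma_Y^{\min}:=\frac{\tau\cJ_Y^2}{\alpha_2^{-1}+\alpha_4^{-1}},\\
 \Sigma_{XY}&:=\frac{\tau\cJ_{XY}^2}{\alpha_X^{-1}+\alpha_Y^{-1}},
\end{align}
and $\Sigma_{\rm tot}^{\min}:=\Sigma_X^{\min}+\Sigma_Y^{\min}+\Sigma_{XY}$. We also put
\begin{align}
 (w_1,w_2,w_3,w_4):=(\alpha_1,\,r\alpha_2,\,\alpha_3,\,r\alpha_4).
\end{align}
For the game of Sec.~II we prove the following four statements.

(a) For all $\lambda_X,\lambda_Y>0$ there is exactly one Nash equilibrium. Let $\bm q^{\rm N}$ be the change that it realizes. Its flows and partial entropy productions are
\begin{align}
 J_i^{\rm N}&=\frac{(w_{i+1}+w_{i+2})q_{i+1}+w_{i+2}q_{i+2}-w_{i+3}q_i}{\tau(\alpha_X+r\alpha_Y)},\label{eq:flow}\\
 \Sigma_X^{\rm N}&=\Sigma_X^{\min}+f_X(r;\gamma)\,\Sigma_{XY},\label{eq:mainX}\\
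 \Sigma_Y^{\rm N}&=\Sigma_Y^{\min}+f_Y(r;\gamma)\,\Sigma_{XY},\label{eq:mainY}
\end{align}
where the right-hand sides are evaluated at $\bm q=\bm q^{\rm N}$ and
\begin{align}
 f_X(r;\gamma):=\frac{r^2(\gamma+1)}{(\gamma+r)^2},\quad
 f_Y(r;\gamma):=\frac{\gamma(\gamma+1)}{(\gamma+r)^2}.\label{eq:f}
\end{align}

(b) As $\lambda_X\to\infty$ with $r$ fixed, $\bm q^{\rm N}\to\delta\bm p$. In this limit the target is reached, and Eqs.~\eqref{eq:flow}--\eqref{eq:mainY} hold with $\bm q=\delta\bm p$.

(c) For each $\bm q$, the quantities $\Sigma_X^{\min}$, $\Sigma_Y^{\min}$, and $\Sigma_{\rm tot}^{\min}$ are the minima of $\Sigma_X$, $\Sigma_Y$, and $\Sigma_{\rm tot}$ over all flows that realize $\bm q$.

(d) In the limit (b), $\Sigma_X^{\rm N}$ is nondecreasing in $r$ and tends to $\Sigma_X^{\min}$ as $r\to0$, while $\Sigma_Y^{\rm N}$ is nonincreasing and tends to $\Sigma_Y^{\min}$ as $r\to\infty$. Moreover, $\Sigma_{\rm tot}^{\rm N}\ge\Sigma_{\rm tot}^{\min}$, with equality at $r=1$. If $\cJ_{XY}\ne0$, both monotonicities are strict and equality holds only at $r=1$.

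Statements (b)--(d) contain the main result of Ref.~\cite{fujimoto}, namely its Eqs.~(11)--(16) and (34)--(38). Appendix~A of that work defines $\delta\bm p$ with the opposite sign, but its formulas correspond to the convention used here. The entropy productions do not depend on this sign.

\section{Physical interpretation and example}
One may picture the cycle as a ring of four resistors $w_i$. Prescribing $\bm q$ fixes the net current at each node and leaves only a circulating current free. The proof shows that the players select this current as an electric circuit would, so that the voltage drops $w_iJ_i$ add up to zero. Raising $r$ makes the resistors of $Y$ larger and diverts the flow to $X$.

As an example, take $\alpha_i=\alpha$ and $\delta\bm p=\epsilon(1,-1,1,-1)$. This task changes the correlation and preserves both marginals, so $\Sigma_X^{\min}=\Sigma_Y^{\min}=0$ and $\Sigma_{XY}=\alpha\epsilon^2/\tau$. In the limit (b), Eq.~\eqref{eq:flow} gives $J_1^{\rm N}=J_3^{\rm N}=-r\epsilon/[\tau(1+r)]$ and $J_2^{\rm N}=J_4^{\rm N}=\epsilon/[\tau(1+r)]$. The players divide the transport in the ratio $r:1$ and the dissipation in the ratio $r^2:1$.

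\section{Nash equilibrium solution from a potential}\label{sec:nash}
We first replace the two minimizations by one. Define
\begin{align}
 \Phi(\bm J):=\tau\sum_iw_iJ_i^2+\lambda_XD .
\end{align}
Since $r\lambda_Y=\lambda_X$, we have
\begin{align}
 \Phi=C_X+r\Sigma_Y=rC_Y+\Sigma_X .
\end{align}
Neither player affects the other's entropy production, so $\bm J$ is a Nash equilibrium exactly when it minimizes $\Phi$ separately in $(J_1,J_3)$ and in $(J_2,J_4)$. Because $\Phi$ is a quadratic polynomial with positive definite Hessian, this is equivalent to $\nabla\Phi=\bm0$. Hence the Nash equilibrium exists, is unique, and is the global minimizer of $\Phi$.

We next rotate the minimizer. The penalty does not change, so the derivative of $\Phi$ at $s=0$ gives the loop law
\begin{align}
 \sum_iw_iJ_i^{\rm N}=0 .\label{eq:loop}
\end{align}
It follows that $(\alpha_X+r\alpha_Y)J_i^{\rm N}=\sum_jw_j(J_i^{\rm N}-J_j^{\rm N})$. By Eq.~\eqref{eq:q}, $\tau(J_i-J_j)$ equals $q_{i+1}$, $q_{i+1}+q_{i+2}$, and $-q_i$ for $j=i+1$, $i+2$, and $i+3$, respectively. This is Eq.~\eqref{eq:flow}.

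Finally, fix any flow $\bm J^\circ$ that realizes $\delta\bm p$. It pays no penalty, and therefore
\begin{align}
 \lambda_XD(\bm J^{\rm N})\le\Phi(\bm J^{\rm N})\le\Phi(\bm J^\circ)=\tau\sum_iw_i(J_i^\circ)^2 .\label{eq:limit}
\end{align}
At fixed $r$ the last expression does not depend on $\lambda_X$. Thus $D(\bm J^{\rm N})\to0$, that is, $\bm q^{\rm N}\to\delta\bm p$. The right-hand sides in (a) are continuous in $\bm q$, so (b) follows once (a) is complete.

\section{Minimum partial entropy productions from a completion of the square}\label{sec:min}
For $a,b>0$ and real $x,y$,
\begin{align}
 ax^2+by^2=\frac{(x-y)^2}{a^{-1}+b^{-1}}+\frac{(ax+by)^2}{a+b}.\label{eq:square}
\end{align}
This identity also occurs inside the calculation in Appendix~C of Ref.~\cite{fujimoto}. Here we apply it directly to an arbitrary constant flow. Introduce the mean flow of each player,
\begin{align}
 m_X:=\frac{\alpha_1J_1+\alpha_3J_3}{\alpha_X},\qquad
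 m_Y:=\frac{\alpha_2J_2+\alpha_4J_4}{\alpha_Y}.
\end{align}
Equation~\eqref{eq:q} gives $J_1-J_3=\cJ_X$, $J_2-J_4=\cJ_Y$, and
\begin{align}
 m_X-m_Y=\sum_{i=1,3}\,\sum_{j=2,4}\frac{\alpha_i\alpha_j(J_i-J_j)}{\alpha_X\alpha_Y}=\cJ_{XY}.\label{eq:gap}
\end{align}
Applying Eq.~\eqref{eq:square} to the two expressions in Eq.~\eqref{eq:sigma}, and then to $\alpha_Xm_X^2+\alpha_Ym_Y^2$, we obtain
\begin{align}
 \Sigma_X&=\Sigma_X^{\min}+\tau\alpha_Xm_X^2,\label{eq:decX}\\
 \Sigma_Y&=\Sigma_Y^{\min}+\tau\alpha_Ym_Y^2,\label{eq:decY}\\
 \Sigma_{\rm tot}&=\Sigma_{\rm tot}^{\min}+\tau\frac{(\alpha_Xm_X+\alpha_Ym_Y)^2}{\alpha_X+\alpha_Y}.\label{eq:dectot}
\end{align}
A rotation adds $s$ to both $m_X$ and $m_Y$ at fixed $\bm q$, so it can make any one of the three remainders vanish. This proves (c).

At the Nash equilibrium, the loop law~\eqref{eq:loop} reads $\gamma m_X+rm_Y=0$. Together with Eq.~\eqref{eq:gap}, it gives
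\begin{align}
 m_X=\frac{r}{\gamma+r}\cJ_{XY},\qquad m_Y=-\frac{\gamma}{\gamma+r}\cJ_{XY}.\label{eq:lever}
\end{align}
Insert these into Eqs.~\eqref{eq:decX} and \eqref{eq:decY}, and use $\tau\alpha_X\cJ_{XY}^2=(\gamma+1)\Sigma_{XY}$ and $\alpha_Y=\alpha_X/\gamma$. The result is Eqs.~\eqref{eq:mainX} and \eqref{eq:mainY}, which completes (a) and (b).

In the limit (b), $\bm q=\delta\bm p$ does not depend on $r$. By Eq.~\eqref{eq:f}, $f_X$ increases strictly from $0$, $f_Y$ decreases strictly to $0$, and
\begin{align}
 f_X(r;\gamma)+f_Y(r;\gamma)=1+\frac{\gamma(r-1)^2}{(\gamma+r)^2}.
\end{align}
This proves (d) and finishes the proof.

We remark that Eq.~\eqref{eq:lever} also explains the behavior of the rotational flow $\cJ_{\rm rot}:=\frac14\sum_iJ_i$ found in Ref.~\cite{fujimoto}. The difference $\cJ_{\rm rot}-m_X$ is a combination of the differences $J_i-J_j$, so it depends only on $\bm q$. In the limit (b), $\cJ_{\rm rot}^{\rm N}$ is therefore $r\cJ_{XY}/(\gamma+r)$ plus a constant, and it determines $r$ whenever $\cJ_{XY}\neq0$.

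\section{Conclusion and discussion}
For the four-state model in linear irreversible thermodynamics, the trade-off of Fujimoto and Ito reduces to two linear equations for the mean flows. Each subsystem would like its own mean flow to vanish. The realized change fixes the difference of the two means at $\cJ_{XY}$, and the loop law divides this difference in the ratio $r:\gamma$. Both subsystems can attain their minima at once only if $\cJ_{XY}=0$.

At finite weights, the penalty enters the formulas only through $r$ and $\bm q^{\rm N}$. We did not compute $\bm q^{\rm N}$ there, since the main result needs only its limit. Even so, Eqs.~\eqref{eq:loop} and \eqref{eq:dectot} show that equal weights always minimize the total entropy production among flows with the same final state. This is consistent with Appendix~E of Ref.~\cite{fujimoto}, where the minimum over $r$ at finite $\lambda_X$ need not lie at $r=1$, because the final state then varies with $r$.

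The potential does not use the shape of the network. With several players controlling disjoint sets of edges, $D+\sum_k\Sigma_k/\lambda_k$ plays the same role and gives one loop law for each independent cycle. The closed forms~\eqref{eq:f} rely on the presence of a single cycle.

\appendix
\section*{Appendix: Realization by transition rates}
This Appendix is not needed for the proof. Given a constant flow $\bm J$, put $\bm p^{(t)}=\bm p^{\rm i}+(t-t_0)\bm q/\tau$ and
\begin{align*}
 W_{i\to i+1}^{(t)}=\frac{\alpha_i^{-1}+J_i/2}{p_i^{(t)}},\qquad
 W_{i+1\to i}^{(t)}=\frac{\alpha_i^{-1}-J_i/2}{p_{i+1}^{(t)}} .
\end{align*}
These rates produce the flow $J_i$, and each player's rates act on that player's edges. Suppose that $\bm p^{\rm i}$ and $\bm p^{\rm f}$ lie within $O(\epsilon)$ of a positive equilibrium distribution $\bm p^{\rm eq}$, with $r$ and $\tau$ fixed. Choosing $\bm J^\circ=O(\epsilon)$ in Eq.~\eqref{eq:limit} shows that $\bm J^{\rm N}=O(\epsilon)$ uniformly in $\lambda_X$. For small $\epsilon$, the corresponding rates are positive and lie within $O(\epsilon)$ of the detailed-balance rates $1/(\alpha_ip_i^{\rm eq})$ and $1/(\alpha_ip_{i+1}^{\rm eq})$. The force is
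\begin{align*}
 \ln\frac{1+\alpha_iJ_i^{\rm N}/2}{1-\alpha_iJ_i^{\rm N}/2}=\alpha_iJ_i^{\rm N}+O(\epsilon^3),
\end{align*}
so the Nash equilibrium stays in the linear regime as the weights grow.

\end{document}
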